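# The Price of Nesting in Multi-Integer Set Cover and Facility Terminal Cover

Claude

*Autonomous unpublished manuscript*

**In the *multi-integer set cover* problem we assign capacities to weighted elements so that each given set contains an element whose capacity meets the demand of that set. A solution amounts to a nested family of ordinary covers, one for each demand level. We ask how much the nesting can cost, compared with covering each level separately and optimally. Let $\rho_\Delta$ be the worst ratio when the sets have at most $\Delta$ elements. The arguments of Xu et al. [Networks 50 (2007), 118–126] and of Hochbaum and Levin [Networks 53 (2009), 63–66] give $\rho_\Delta\le e$ and $\rho_\Delta\le\Delta$. We show that neither bound is tight for any $\Delta\ge2$. For graphs, that is, for the *facility terminal cover* problem, we prove $1.68<\rho_2<1.98$. In general we prove $e-e^{7-\Delta}\le\rho_\Delta\le e-e^{1-\Delta}$, so $\rho_\Delta=e-\Theta(e^{-\Delta})$. Given $\alpha$-approximate vertex covers of the levels, a $1.98\alpha$-approximate facility terminal cover can be found in polynomial time. It also follows that fractional vertex cover under edge arrivals admits competitive ratio $1.98$ in all graphs if the edge sequence is known and only the stopping time is unknown. For an unknown sequence the best ratio is known to be 2.**

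**Keywords:** approximation algorithms; vertex cover; set cover; incremental algorithms; randomized rounding

## 1. INTRODUCTION

An instance of the *multi-integer set cover* problem (MISC) consists of a finite ground set $V$ with weights $w_v\ge0$, and nonempty sets $S_1,\dots,S_m\subseteq V$ with demands $d_i\ge0$. We seek capacities $c_v\ge0$ of minimum cost $\sum_v w_vc_v$ such that each $S_i$ has an element $v$ with $c_v\ge d_i$. The optimal cost is denoted by OPT, and $\max_i|S_i|$ is the *coverage*. Hochbaum and Levin [8] introduced MISC as an extension of the *facility terminal cover* problem (FTC) of Xu et al. [16], in which the sets are the edges of a graph. FTC is also known as power vertex cover [2].

For $t>0$, *level* $t$ consists of the sets of demand at least $t$. A *cover* of a level is a subset of $V$ that meets all its sets. Let $\tau(t)$ be the minimum weight of a cover of level $t$, and put

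$$\mathrm{LEV}=\int_0^\infty\tau(t)\,dt .$$

In a feasible solution, $\{v:c_v\ge t\}$ covers level $t$, and the cost is the integral of the weights of these covers. Hence $\mathrm{LEV}\le\mathrm{OPT}$, and the two values differ only because the covers in a solution must be nested. The *price of nesting* $\rho_\Delta$ is the least $\rho$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{LEV}$ for all instances of coverage at most $\Delta$. Throughout, $\Delta\ge2$.

Two upper bounds are implicit in earlier work. The $2e$-approximation algorithm of [16] groups the demands by a randomly shifted geometric grid, and this technique gives $\rho_\Delta\le e$. The same factor appears in multi-level Steiner trees [1,4] and in the incremental framework of Lin et al. [11]. The $\Delta$-approximation algorithm of [8] multiplies by $\Delta$ a solution of the inequalities $\sum_{v\in S_i}x_v\ge d_i$. These inequalities have a solution of cost LEV, so $\rho_\Delta\le\Delta$.

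As for lower bounds, a weighted star encodes ski rental [9] and gives $\rho_2\ge e/(e-1)\simeq1.582$. The sets $S_i=\{i,\dots,m\}$ with weights $w_v=v$ encode online bidding [5], which shows that $e$ is best possible if the coverage is unbounded.

A related problem is *incremental vertex cover*. Here edges arrive in a known order, and we maintain a growing cover that should be nearly optimal at all times. Baligács et al. [3] proved that the best competitive ratio for fractional covers of unweighted forests is $3/2$. For general graphs and arbitrary edge orders we know of no earlier ratio below 2. The fractional $1.901$-competitive algorithm of Wang and Wong [15] requires vertex arrivals. When the edge sequence is unknown, Tang and Zhang [13] proved that 2 is optimal, even for fractional covers of bipartite graphs. For the dual matching problem, the instances of Gamlath et al. [6] force a loss of 2 even on a known sequence.

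Our results are

$$1.68<\rho_2<1.98,\qquad\qquad e-e^{7-\Delta}\le\rho_\Delta\le e-e^{1-\Delta}.$$

Thus $\rho_\Delta<\min\{\Delta,e\}$ for every $\Delta\ge2$, and $e-\rho_\Delta$ is determined up to a constant factor. We do not determine $\rho_\Delta$ exactly for any $\Delta\ge2$. The upper bounds come from rules that merge given covers of the levels. They yield, for example, a $1.98$-approximation algorithm for FTC when every level is a perfect graph. Some restriction is needed for such a ratio: vertex cover has no $(2-\varepsilon)$-approximation under the unique games conjecture [10], and a recent preprint [12] claims the same assuming only $\mathrm P\ne\mathrm{NP}$. Finally, we show that $\rho_\Delta$ equals the best randomized competitive ratio for incremental covering, which breaks the factor 2 for incremental vertex cover.

We use the following notation. A *trace* is a finite union $A$ of bounded intervals $(a,b]$ with $a\ge0$, and $|A|$ is its length. Let $t_1<\dots<t_s$ be the distinct positive demands, and let $t_0=0$. Given a cover $C_j$ of each level $t_j$, the trace of an element $v$ is $A_v=\bigcup_{j:\,v\in C_j}(t_{j-1},t_j]$. Then

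$$(0,d_i]\subseteq\bigcup_{v\in S_i}A_v\quad\text{for all } i,\qquad\quad \sum_vw_v|A_v|=\sum_j(t_j-t_{j-1})\,w(C_j).\tag{1}$$

The last sum equals LEV if the covers are optimal.

A *$\Delta$-rule* specifies the levels at which each trace is *active*, subject to one condition: if the union of at most $\Delta$ traces contains $(0,d]$, then one of them is active at $d$. The capacity $c(A)$ is the supremum of the levels at which $A$ is active, or 0 if there are none. A random $\Delta$-rule has *factor* $\gamma$ if $\mathbb E\,c(A)\le\gamma|A|$ for every trace $A$. By (1), the capacities $c(A_v)$ are feasible, so such a rule proves $\rho_\Delta\le\gamma$.

Section 2 gives a rule for general $\Delta$, and Section 3 gives a better one for graphs. Section 4 proves the lower bounds. Section 5 derives the algorithms.

## 2. A COUNTING RULE FOR MISC

Fix $r>1$. The *grid of ratio $r$* consists of the points $g_j=r^{j+U}$, $j\in\mathbb Z$, where $U$ is uniform on $[0,1)$. For every measurable $\varphi\ge0$, substituting $t=r^{j+U}$ gives

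$$\mathbb E\sum_j\varphi(g_j)=\frac1{\ln r}\int_0^\infty\frac{\varphi(t)}t\,dt.\tag{2}$$

Geometric grouping serves each level by the cover at the last grid point below it. We count occurrences in a window of random length. Independently of $U$, choose an integer $K\ge0$ with

$$\Pr[K=k]=(1-r^{-\Delta})\,r^{-k\Delta}.$$

In the *counting rule*, a trace is active at $d\in[g_j,g_{j+1})$ if it contains at least $K+1$ of the $K\Delta+1$ points $g_{j-K\Delta},\dots,g_j$. By the pigeonhole principle this is a $\Delta$-rule.

Let $a_0>a_1>\cdots$ be the grid points in a trace $A$, and put $a_k=0$ if there are at most $k$ of them. Suppose that $K=k$ and that $A$ is active at $d\in[g_j,g_{j+1})$. Then $a_k\ge g_{j-k\Delta}$, so $d<r^{k\Delta+1}a_k$. Averaging over $K$ and then using (2), we get

$$\mathbb E\,c(A)\le r(1-r^{-\Delta})\;\mathbb E\sum_{k\ge0}a_k=\frac{r-r^{1-\Delta}}{\ln r}\,|A|.$$

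This factor tends to $\Delta$ as $r\to1$, and for $r=e$ it tends to $e$ as $\Delta\to\infty$. Both earlier bounds are therefore limiting cases of the following theorem.

**Theorem 1.** *For every $r>1$ we have $\rho_\Delta\le(r-r^{1-\Delta})/\ln r$. In particular, $\rho_\Delta\le e-e^{1-\Delta}$, and $\rho_3\le7/(4\ln2)<2.525$.*

## 3. A FACTOR BELOW 2 FOR FTC

For $\Delta=2$, Theorem 1 gives nothing below 2. We now use majority rules in which close contests are settled by a sampled level.

Fix $\theta\in(1/2,1)$ and a locally finite set $\Pi\subset(0,\infty)$ with infimum 0. Let $\sigma(d)$ be the largest point of $\Pi$ in $(0,d]$. For a trace $A$, write $F(d)=|A\cap(0,d]|$. We declare $A$ active at $d$ if

$$F(d)\ge\theta d,\qquad\text{or}\qquad F(d)\ge(1-\theta)d\ \text{ and }\ \sigma(d)\in A.$$

This is a 2-rule. Indeed, suppose that the union of two traces contains $(0,d]$ and that neither meets the first condition. Then both have $F(d)>(1-\theta)d$, and one of them contains $\sigma(d)$.

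We use two rules of this form.

**The Poisson rule:** $\theta=11/20$, and $\Pi$ is a Poisson process of intensity $dt/t$. Its capacity function is denoted by $c_1$.

**The grid rule:** $\theta=21/40$, and $\Pi$ is the grid of ratio $r=11/10$. Its capacity function is denoted by $c_2$.

In the Poisson rule, $\Pr[\sigma(t)\le y]=y/t$ for $0<y\le t$. Thus $\sigma(t)$ is uniform on $(0,t]$, as in reservoir sampling [14].

Both random sets have scale-invariant distributions, and the empty trace gets capacity 0. It therefore suffices to consider a trace with $|A|=1$. Define

$$x=\max\{d\ge0: F(d)\ge 11d/20\}.$$

Then $x\le20/11$ and $F(x)=11x/20$. We show that the Poisson rule is cheap when $x$ is small, and that the grid rule is cheap when $x$ is large.

**Lemma 1.** *We have $\mathbb E\,c_1(A)\le f_1(\max\{x,3/2\})$, where*

$$f_1(y)=\frac{20}{11}+\ln\frac{11}9-\frac9{20}\int_y^{20/11}\Big(\frac{31}{20}-\frac1t\Big)dt .$$

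*The function $f_1$ is convex on $[3/2,20/11]$.*

**Proof.** Since $F\le1$, we always have $c_1(A)\le20/9$. Let $t>\max\{x,3/2\}$ and put $u=F(t)/t$. If $c_1(A)>t$, then $A$ is active at some $d>t>x$, so $\sigma(d)\in A$. Hence either $\sigma(t)\in A$ or $\Pi$ meets $A\cap(t,\infty)$. These two events are independent. The first has probability $u$. The second fails with probability

$$\exp\Big(-\int_{A\cap(t,\infty)}\frac{dy}y\Big)\ge\exp\Big(-\frac{1-F(t)}t\Big)=e^{u-1/t}.$$

Therefore $\Pr[c_1(A)\le t]\ge(1-u)e^{u-1/t}$. The function $(1-u)e^u$ decreases on $[0,1]$, and $u\le\min\{11/20,1/t\}$. Using $e^z\ge1+z$ in the first case, we obtain

$$\Pr[c_1(A)\le t]\ge\begin{cases}\frac9{20}\big(\frac{31}{20}-\frac1t\big)&\text{if }t\le20/11,\\[2pt] 1-\frac1t&\text{if }t\ge20/11.\end{cases}$$

Substituting into $\mathbb E\,c_1(A)=20/9-\int_0^{20/9}\Pr[c_1(A)\le t]\,dt$ gives the bound. Convexity holds because $f_1'$ is increasing. ∎

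For the grid rule, put $a=40/21$, $b=40/19$ and

$$h(t)=\frac{\max\{0,\ \min\{rt,b\}-a\}}{t\ln r}.$$

**Lemma 2.** *We have $\mathbb E\,c_2(A)\le\min\{b,f_2(x)\}$, where*

$$f_2(y)=a+\int_0^yh(t)\,dt+\frac{11}{10}\Big(1-\frac{11y}{20}\Big).$$

*The function $f_2$ is convex on $[0,20/11]$.*

**Proof.** Since $F\le1$, every active level is at most $b$. If $A$ is active at $d>a$, then $F(d)<\theta d$, so $\sigma(d)\in A$ and $d\le\min\{r\sigma(d),b\}$. Hence

$$c_2(A)\le a+\sum_{j:\,g_j\in A}\max\{0,\ \min\{rg_j,b\}-a\}.$$

By (2), $\mathbb E\,c_2(A)\le a+\int_Ah(t)\,dt$. The function $h$ is nondecreasing up to $b/r$ and decreasing afterwards. Its maximum is $\frac{11}{10}\cdot\frac2{21}\big/\ln\frac{11}{10}$, which is less than $\frac{11}{10}$. The part of $A$ in $(0,x]$ contributes at most $\int_0^xh$ to the integral, and the rest of $A$ has length $1-11x/20$. This proves the bound. Convexity follows from $20/11<b/r$. ∎

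Now apply the Poisson rule with probability $p=0.566$, and the grid rule otherwise. We have $b<2.1053$ and

$$\begin{aligned}
f_1(20/11)&=\tfrac{20}{11}+\ln\tfrac{11}9<2.0189,\\
f_1(3/2)&=f_1(20/11)-\tfrac9{20}\big(\tfrac{31}{20}\cdot\tfrac7{22}-\ln\tfrac{40}{33}\big)<1.8835,\\
f_2(20/11)&=a+\big(2-a-a\ln\tfrac{21}{20}\big)\big/\ln\tfrac{11}{10}<1.9290,\\
f_2(3/2)&=a+0.1925<b.
\end{aligned}$$

It follows that

$$pf_1(3/2)+(1-p)\,b<1.9798,\qquad pf_1(20/11)+(1-p)f_2(20/11)<1.9799.\tag{3}$$

If $x\le3/2$, then by Lemmas 1 and 2 the expected capacity is at most the first expression in (3). Otherwise it is at most $pf_1(x)+(1-p)f_2(x)$. This function is convex on $[3/2,20/11]$, and (3) bounds it at both endpoints. So the mixed rule has factor $1.9799$, and we have proved the following.

**Theorem 2.** $\rho_2<1.98$.

## 4. LOWER BOUNDS

Our examples are easiest to describe with a continuum of elements. The next lemma allows this.

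**Lemma 3.** *Let $w$ be a finite measure on an index set. For each index $z$ let $A_z$ be a trace made of at most $q$ intervals in $(0,M]$, with endpoints measurable in $z$. For every $\varepsilon>0$ there is a measurable assignment of capacities $c(A_z)\ge0$ such that:*

1. *if the union of at most $\Delta$ of these traces contains $(0,d]$, then one of them has capacity at least $d$;*
2. $\int c(A_z)\,dw\le\rho_\Delta\int|A_z|\,dw+\varepsilon$.

**Proof.** Move all endpoints outward to multiples of $\delta>0$. This gives traces $A'_z\supseteq A_z$ with $|A'_z|\le|A_z|+2q\delta$, of which only finitely many are distinct. Take the distinct ones as the elements of a MISC instance, each weighted by the measure of its indices. Every group of at most $\Delta$ elements whose union contains some $(0,d]$, $d>0$, becomes a set. Its demand is the largest such $d$.

The elements containing the point $t$ cover level $t$, so $\mathrm{LEV}\le\int|A'_z|\,dw$. Give $A_z$ the capacity of $A'_z$ in an optimal solution. Then property 1 holds, and so does property 2 for small $\delta$. ∎

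We begin with graphs. The example has hubs that take turns in the cover, like the layers of the binary tree in [3]. It also has ski rental leaves, each joined to two hubs.

**Lemma 4.** $\rho_2>32/19$.

**Proof.** Let $T=(2e^{3/4}+1)/3$. Then $1<T<7/4$ and $\int_1^Tdt/(t-1/3)=3/4$. Put $H_{-1}=\emptyset$. For $0\le j\le N$ and $t\in[1,T]$, define

$$H_j=(0,3^j]\setminus H_{j-1},\qquad L_{j,t}=(0,3^jt]\setminus H_j .$$

Give $H_j$ weight $3^{-j}$, and give $L_{j,t}$ weight density $3^{-j}/(t-1/3)$ with respect to $dt$. Since $|H_j|=(3^{j+1}+(-1)^j)/4$, we have

$$\int|A_z|\,dw=N\Big(\frac34+\int_1^T\frac{t-3/4}{t-1/3}\,dt\Big)+O(1)=N\Big(T-\frac9{16}\Big)+O(1).$$

Take capacities from Lemma 3 with $\Delta=2$ and $\varepsilon=1$. For $2\le j\le N$ and $t\in[1,T]$, consider the following pairs.

| Pair | Demand $d$ | Mass |
|---|---|---|
| $H_{j-1},\ H_j$ | $3^j$ | $1$ |
| $H_j,\ L_{j,t}$ | $3^jt$ | $dt$ |
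| $H_{j-2},\ L_{j,t}$ | $3^{j-1}$ | $dt/(3t-1)$ |

The union of each pair contains $(0,d]$. In the last row this holds because $L_{j,t}\supseteq H_{j-1}$. Charge the mass of each pair to a member of capacity at least $d$. We claim that no element is charged more than its weight times its capacity.

Suppose that $H_j$ has capacity $3^jy$. Its charge is 0 if $y<1$, at most $\min\{y,T\}$ if $1\le y<3$, and at most $T+1+1/4<3$ if $y\ge3$. In all cases it is at most $y$.

Suppose that $L_{j,t}$ has capacity $3^jy$. Its charge density is 0 if $y<1/3$, at most $(1/3)/(t-1/3)$ if $1/3\le y<t$, and at most $1+1/(3t-1)=t/(t-1/3)$ if $y\ge t$. In all cases it is at most $y/(t-1/3)$. This proves the claim.

Hence $\int c\,dw$ is at least the total mass, which is $(N-1)(T+1/4)$. Letting $N\to\infty$ and using $T<7/4$ gives $\rho_2\ge(T+1/4)/(T-9/16)>32/19$. ∎

For large $\Delta$ we cut $(0,d]$ into $\Delta$ intervals along a random walk in the logarithmic scale. The walk starts with uniform steps on $[0,1]$, as in the classical fact that on average $e$ such steps are needed to exceed 1. Later steps are pushed toward length 1, so that the leftover interval is short.

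Let $\eta(y)=\min\{1,e^{1-y}\}$ and $X_0=0$. Given the walk up to $X_i$, choose $\ell_i$ uniformly from $[1-\eta(X_i),1]$ and set $X_{i+1}=X_i+\ell_i$.

**Lemma 5.** *For every measurable $f:[0,1]\to[0,\infty)$,*

$$\sum_{i\ge0}\Pr\big[e^{X_i}\le f(\ell_i)\big]\le\int_0^1f(\ell)\,d\ell .$$

**Proof.** Let $u_n$ be the sum of the densities of $X_1,\dots,X_n$, with $u_0=0$. For $y>0$,

$$u_{n+1}(y)=\mathbf 1[y\le1]+\int_{J(y)}\frac{u_n(z)}{\eta(z)}\,dz,\qquad J(y)=\{z>0:\ z+1-\eta(z)\le y\le z+1\}.$$

We show by induction that $u_n(y)\le\eta(y)e^y=\min\{e^y,e\}$. By the induction hypothesis the integrand is at most $e^z$. If $y\le1$, then $u_{n+1}(y)\le1+\int_0^ye^zdz=e^y$. If $y>1$, let $z^*=\max J(y)$. Then $J(y)\subseteq[y-1,z^*]$ and $y-1\ge z^*-\eta(z^*)$. Hence

$$u_{n+1}(y)\le e^{z^*}\big(1-e^{-\eta(z^*)}\big)\le\eta(z^*)e^{z^*}\le e.$$

Given $X_i=y$, the density of $\ell_i$ is at most $1/\eta(y)$. So the joint densities of $(X_i,\ell_i)$, $i\ge1$, sum to at most $e^y$ at each point $(y,\ell)\in(0,\infty)\times[0,1]$. The terms with $i\ge1$ therefore contribute at most $\int_{\{f\ge1\}}(f(\ell)-1)\,d\ell$. The term $i=0$ equals the measure of $\{f\ge1\}$. ∎

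**Lemma 6.** *For every $n\ge0$ we have $\mathbb E\,e^{-X_n}\le e^{4-n}$.*

**Proof.** Condition on $X_i$, and write $Y=e^{-X_i}$, $Z=e^{-X_{i+1}}$ and $\eta=\eta(X_i)$. Then $Z=Ye^{\eta U-1}$ with $U$ uniform on $[0,1]$. Convexity in $\eta$ gives $\mathbb E\,e^{k\eta U}\le1+\eta\big(\frac{e^k-1}k-1\big)$. We use $\eta\le eY$ for $k=1,2$, and $\eta\le1$ for $k=3$:

$$\mathbb EZ\le\frac Ye+(e-2)Y^2,\qquad\mathbb EZ^2\le\frac{Y^2}{e^2}+\frac{e^2-3}{2e}Y^3,\qquad\mathbb EZ^3\le\frac{1-e^{-3}}3Y^3.$$

Let $\Phi(y)=y+3.1y^2+50y^3$. Then $\mathbb E\,\Phi(Z)\le\Phi(Y)/e$, because

$$e-2+\frac{3.1}{e^2}<1.14<\frac{3.1}e,\qquad 3.1\,\frac{e^2-3}{2e}+50\,\frac{1-e^{-3}}3<18.35<\frac{50}e.$$

Thus $\mathbb E\,e^{-X_n}\le\Phi(1)e^{-n}$, and $\Phi(1)=54.1<e^4$. ∎

Now let $n=\Delta-1$ and $\beta=e^{5-\Delta}$. For $y\in[-\Delta,N]$ and $\ell\in[0,1]$, take the traces $I_{y,\ell}=(e^{y-\ell},e^y]$ with weight $e^{-y}\,dy\,d\ell$, and $B_y=(0,e^y]$ with weight $\beta e^{-y}\,dy$. Since $\int_0^1(1-e^{-\ell})\,d\ell=1/e$, we have

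$$\int|A_z|\,dw=(N+\Delta)(1/e+\beta).$$

Take capacities from Lemma 3 with $\varepsilon=1$. For each $\xi\in[0,N]$ and each outcome of the walk, the $\Delta$ traces $I_{\xi-X_i,\ell_i}$ ($0\le i<n$) and $B_{\xi-X_n}$ partition $(0,e^\xi]$. Therefore

$$1\le\sum_{i<n}\mathbf 1\big[c(I_{\xi-X_i,\ell_i})\ge e^\xi\big]+\mathbf 1\big[c(B_{\xi-X_n})\ge e^\xi\big].$$

Integrate over $\xi$, substitute $y=\xi-X_i$ in the term involving $X_i$, and take expectations. This gives

$$N\le\int_{-\Delta}^N\Big(\sum_{i<n}\Pr\big[e^{X_i}\le e^{-y}c(I_{y,\ell_i})\big]+\Pr\big[e^{X_n}\le e^{-y}c(B_y)\big]\Big)dy.$$

By Lemma 5, the sum is at most $\int_0^1e^{-y}c(I_{y,\ell})\,d\ell$. By Markov's inequality and Lemma 6, the last probability is at most $\beta e^{-y}c(B_y)$. Hence $N\le\int c\,dw$. Letting $N\to\infty$, we get

$$\rho_\Delta\ge\frac1{1/e+\beta}\ge e-e^2\beta=e-e^{7-\Delta}.$$

Together with Lemma 4 and Theorem 1, this proves the next theorem.

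**Theorem 3.** *We have $\rho_2>1.68$, and $\rho_\Delta\ge e-e^{7-\Delta}$ for every $\Delta\ge2$. Consequently $\rho_\Delta=e-\Theta(e^{-\Delta})$.*

## 5. APPROXIMATION AND INCREMENTAL ALGORITHMS

We first derandomize our rules. Give each element $v$ the largest demand $t_j$ at which $A_v$ is active, or 0 if there is none. This capacity is at most $c(A_v)$, and by (1) the solution is still feasible. It suffices to find an outcome whose cost is at most the expectation.

Consider a grid of fixed rational ratio $r$. It affects the solution only through comparisons between grid points and demands. As $g_0$ ranges over $[1,r)$, these comparisons change at no more than $s$ rational values. We try one $g_0$ from each resulting open interval. This handles the grid rule.

For the counting rule we also enumerate $K$. Let $N$ be the number of grid points in $(t_1,t_s]$, which is polynomial in the input size. If $K\ge N$, then the elements of $C_1$ are active at every positive demand, because $K\Delta+1-N\ge K+1$. The traces of the other elements contain at most $N$ grid points and are never active. So only $K\le N$ need be tried.

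In the Poisson rule, the solution depends only on which intervals $(t_{j-1},t_j]$ meet $\Pi$. These events are independent and have probabilities $1-t_{j-1}/t_j$. With any of them fixed, the expected capacity of an element can be computed by dynamic programming over $j$. The state consists of the last interval met and the last active demand. The method of conditional expectations therefore applies. For FTC we return the cheaper of the solutions of the two rules of Section 3.

By (1), and since minimum weight vertex covers of perfect graphs can be found in polynomial time [7], we obtain the following.

**Theorem 4.** *Suppose that an $\alpha$-approximate cover of each level is given. Then one can find, in deterministic polynomial time, a solution to* FTC *of cost at most $1.98\alpha\cdot\mathrm{LEV}$. For* MISC *with coverage at most $\Delta$, the same holds with $1.98$ replaced by $(r-r^{1-\Delta})/\ln r$, for any fixed rational $r>1$. In particular,* FTC *has a $1.98$-approximation algorithm when all levels are perfect graphs.*

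We turn to incremental covering. Let $S_1,\dots,S_m$ be a known sequence of sets of size at most $\Delta$, and let $\tau_i$ be the minimum weight of a cover of the first $i$ sets. A *chain* is a sequence $D_1\subseteq\dots\subseteq D_m$ in which $D_i$ covers the first $i$ sets. A random chain is *$\rho$-competitive* if $\mathbb E\,w(D_i)\le\rho\tau_i$ for all $i$.

Given $\lambda_1,\dots,\lambda_m\ge0$, set $d_i=\sum_{j\ge i}\lambda_j$. Then $\mathrm{LEV}=\sum_i\lambda_i\tau_i$. An optimal MISC solution gives the chain $D_i=\{v:c_v\ge d_i\}$, and

$$\sum_i\lambda_iw(D_i)\le\mathrm{OPT}\le\rho_\Delta\sum_i\lambda_i\tau_i.$$

There are finitely many chains, so the minimax theorem yields a $\rho_\Delta$-competitive random chain.

Conversely, sort a MISC instance by nonincreasing demand, and put $\lambda_i=d_i-d_{i+1}$, with $d_{m+1}=0$. Given a chain, let $c_v=d_i$ for the first $i$ with $v\in D_i$, and let $c_v=0$ if there is no such $i$. This solution is feasible and costs $\sum_i\lambda_iw(D_i)$. So a $\rho$-competitive random chain implies $\mathrm{OPT}\le\rho\cdot\mathrm{LEV}$.

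For fractional vertex covers, replace each vertex $v$ by two copies $v',v''$ of weight $w_v$, and each edge $[u,v]$ by the consecutive edges $[u',v'']$ and $[u'',v']$. The new graph is bipartite. Hence the minimum cover weight of its first $2i$ edges is twice the minimum fractional cover weight of the first $i$ original edges. Take a $\rho_2$-competitive random chain in the new graph, and set

$$x^{(i)}_v=\tfrac12\big(\Pr[v'\in D_{2i}]+\Pr[v''\in D_{2i}]\big).$$

These vectors are fractional covers, they are nondecreasing in $i$, and each is within a factor $\rho_2$ of the fractional optimum. Once the $m$ fractional optima are computed, all these conditions are linear, so such a sequence can be found by linear programming. This completes the proof of our last theorem.

**Theorem 5.** *With no bound on running time, $\rho_\Delta$ is the best randomized competitive ratio for covering a known sequence of sets of size at most $\Delta$ over weighted elements. Moreover, for every vertex-weighted graph and every known edge order, a $1.98$-competitive nondecreasing sequence of fractional vertex covers can be computed in polynomial time.*
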